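# Below the monotone envelope: Optimal black-box risk monotonization for linear prediction with isotropic features

Claude

*Autonomous unpublished manuscript*

## 1 Motivation and summary of contributions

When the number of features $p$ is comparable to the sample size $n$, the risk of many predictors rises and falls as data are added; see, e.g., [3–5]. Patil, Kuchibhotla, Wei and Rinaldo [1, 2] showed that this can be repaired without looking inside the predictor. If its risk converges to $R^{\rm det}(\gamma)$ as $p/n\to\gamma$, then cross-validating the subsample size attains the monotone envelope $\min_{\zeta\ge\gamma}R^{\rm det}(\zeta)$ [1, Theorem 2]. The envelope is flat wherever it differs from the original profile, so the additional observations go unused there.

Smaller risks are known for particular constructions or base predictors, including one step of residual fitting [2], bagging [6, 7], self-distillation of ridge regression [8] and spectral shrinkage [9]. Other wrappers give finite-sample monotonicity [10, 11], but their benchmark is again the risk of the base procedure. This leaves a basic question: *what is the smallest risk that can be guaranteed for a generic predictor with a given risk profile?*

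We answer it for squared loss, linear predictors and isotropic features, under a fourth-moment condition and the Bai–Yin law for the design. If $\sigma^2$ is the noise level, the right quantity to monotonize is

$$\lambda(\zeta):=\frac1{R^{\rm det}(\zeta)-\sigma^2}-\frac1{\zeta\,R^{\rm det}(\zeta)}.\tag{1}$$

In Section 2 we construct a black-box procedure that continues any risk bound, known at a single aspect ratio, along the risk curve of optimally tuned ridge regression. In Section 3 we deduce a guaranteed profile $R^\star$. It is strictly below the envelope wherever the envelope improves on the base procedure and exceeds $\sigma^2$. We then show that, for every profile and every aspect ratio, no procedure can guarantee less than $R^\star$. For an unknown covariance with bounded condition number we obtain a strict improvement without a claim of optimality. Proofs follow the references.

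## 2 General stacking and risk continuation

We first prove a statement about a single risk bound, which needs no risk profile. For each $p$, let $\mathcal D_n$ consist of $n$ i.i.d. copies of $(x,y)\in\mathbb R^p\times\mathbb R$, with $\Sigma:=\mathbb E[xx^\top]$ nonsingular. Put $\beta:=\Sigma^{-1}\mathbb E[xy]$ and $\varepsilon:=y-x^\top\beta$. The linear model need not be well specified. We identify a linear predictor with its coefficient vector $b$, whose conditional prediction risk is

$$R(b)=\mathbb E\varepsilon^2+(b-\beta)^\top\Sigma(b-\beta).$$

A base procedure $\tilde b$ is any measurable, possibly randomized, map from datasets to $\mathbb R^p$. Limits are taken as $p\to\infty$. We use three assumptions.

- **(A1)** For a constant $\kappa$, $\mathbb E(ay+x^\top v)^4\le\kappa\{\mathbb E(ay+x^\top v)^2\}^2<\infty$ for all $a\in\mathbb R$ and $v\in\mathbb R^p$. Moreover, $\mathbb E\varepsilon^2\to\sigma^2\in(0,\infty)$ and $\beta^\top\Sigma\beta\to\rho^2\in(0,\infty)$.
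- **(A2)** Whenever $m/p\to t\in(0,\infty)$, the $m\times p$ matrix with rows $p^{-1/2}\Sigma^{-1/2}x_i$ has all its $\min(m,p)$ singular values in $[\,|1-\sqrt t|-o_p(1),\ 1+\sqrt t+o_p(1)]$.
- **(A3)** $\Sigma=I$.

By the Bai–Yin theorem [12], (A2) holds if the coordinates of $\Sigma^{-1/2}x$ are i.i.d. from a fixed law with mean zero, unit variance and finite fourth moment. If $\Sigma$ is known, (A3) can be arranged by whitening.

For $\delta\ge0$ and $\lambda\in(0,\infty)$, let $\varphi_\lambda(\delta)$ be the unique positive solution of $\lambda\varphi+\delta\varphi/(\sigma^2+\varphi)=1$, and set $\varphi_\infty:=0$. This is the limiting excess risk of optimally tuned isotropic ridge regression with signal energy $1/\lambda$ and $n/p\to\delta$ [4, 13]. It is strictly decreasing in $\delta$ and in $\lambda$, and $\varphi_\lambda(0)=1/\lambda$. For $M>0$,

$$\varphi_\lambda(\delta)-M\quad\text{has the same sign as}\quad\frac1M-\frac\delta{\sigma^2+M}-\lambda.\tag{2}$$

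The procedure is as follows, with $q:=\lceil\log\log p\rceil$.

1. Cut the data into consecutive blocks of size $\lfloor p/q\rfloor$, discarding any remainder. Keep the last block for validation and number the others $1,\dots,K_n$. Let $X_j$ and $Y_j$ be the feature matrix and response vector of block $j$, both divided by $\sqrt p$.
2. For each nonempty $T\subseteq[K_n]$, fit $\tilde b$ on the union of the blocks in $T$, using an independent random seed attached to $T$. Call these fits and the vectors $X_j^\top Y_j$ the *generators*.
3. Let $\mathcal L_n$ be the span of all vectors $(X_{j_1}^\top X_{j_1})\cdots(X_{j_d}^\top X_{j_d})v$, where $0\le d\le q$ and $v$ is a generator.
4. Return a minimizer $\hat b_n$ over $\mathcal L_n$ of the squared error on the validation block.

When $n\asymp p$, this takes $(\log p)^{O(1)}$ calls to $\tilde b$, and $\mathcal L_n$ is spanned by $p^{o(1)}$ vectors. The procedure does not use $\sigma^2$, $\rho^2$ or any knowledge of the risk of $\tilde b$.

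**Theorem 1.** *Assume (A1)–(A3). Let $0<\delta_0<\delta_1<\infty$ and $\lambda\in(0,\infty)$. Suppose that*

$$R(\tilde b(\mathcal D_m))\le\sigma^2+\varphi_\lambda(\delta_0)+o_p(1)\quad\text{whenever }m/p\to\delta_0.$$

*Then*

$$R(\hat b_n)\le\sigma^2+\varphi_\lambda(\delta_1)+o_p(1)\quad\text{whenever }n/p\to\delta_1.$$

**Remarks:** (1) No stability, symmetry or smoothness is required of $\tilde b$.

(2) The bound is strictly smaller than the risk obtained by correcting the base fit on the unused observations, which is the principle of the one-step procedure in [2]. Starting from excess risk $M=\varphi_\lambda(\delta_0)$, an optimally tuned ridge fit to the fresh residuals reaches $M'=\varphi_{1/M}(\delta_1-\delta_0)<M$. Since
$$\frac1{M'}-\frac{\delta_1}{\sigma^2+M'}=\frac1M-\frac{\delta_0}{\sigma^2+M'}<\lambda,$$
(2) gives $M'>\varphi_\lambda(\delta_1)$. For $\sigma^2=1$, $M=2$, $\delta_0=1$ and $\delta_1=2$, the two values are $1$ and about $0.77$. The gain comes from reusing the observations that the black box has already seen.

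(3) Least squares stacking is classical [14], and Lu, Goodhill and Hu [9] minimize an estimated risk over the ordinary Krylov space, without a base procedure. Theorem 1 is an algorithmic analogue of the single-crossing property of the minimum mean squared error in Gaussian noise, due to Guo, Wu, Shamai and Verdú [15]. For Bayes estimators with i.i.d. priors and Gaussian designs, that property and the replica formula [16] point to the quantity (1). Neither applies to an arbitrary procedure, and our proof uses neither.

## 3 Optimal risk monotonization in high dimensions

Theorem 1 can be applied at every aspect ratio beyond the one at hand. As in [1], say that $\tilde b$ has *profile* $R^{\rm det}:(0,\infty]\to[\sigma^2,\infty]$ if $R(\tilde b(\mathcal D_m))\xrightarrow{p}R^{\rm det}(\zeta)$ whenever $m\to\infty$ and $p/m\to\zeta\in(0,\infty]$. Every profile is continuous (Section S.4). With $\lambda(\cdot)$ as in (1) and the conventions $1/0=\infty$ and $1/\infty=0$, define

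$$\lambda^\star(\gamma):=\max\Big\{\rho^{-2},\ \max_{\zeta\ge\gamma}\lambda(\zeta)\Big\},\qquad R^\star(\gamma):=\sigma^2+\varphi_{\lambda^\star(\gamma)}(1/\gamma).$$

**Theorem 2.** *Assume (A1), let $\tilde b$ have profile $R^{\rm det}$, and let $p/n\to\gamma\in(0,\infty)$.*

*(a) We have $R(\hat b_n)\le\min_{\zeta\ge\gamma}R^{\rm det}(\zeta)+o_p(1)$. If $\mathcal D_{n'}$ extends $\mathcal D_n$ and $n'=O(p)$, then $R(\hat b_{n'})\le R(\hat b_n)+o_p(1)$.*

*(b) Suppose also that (A2) holds and $\Sigma$ has condition number at most a constant $\chi$. For every $\zeta\in(\gamma,\infty]$ with $r:=R^{\rm det}(\zeta)<\infty$, and with $t:=1/\gamma-1/\zeta$,*
$$R(\hat b_n)\le r-\frac{t\,(r-\sigma^2)^2}{\chi^2(1+\sqrt t)^2\,r}+o_p(1).$$

*(c) Under (A1)–(A3),*
$$R(\hat b_n)\le R^\star(\gamma)+o_p(1).$$

The bound in (c) cannot be lowered for any profile, even in the Gaussian linear model and with unlimited computation. Write $P_\beta$ for the law under which $x\sim N(0,I_p)$ and $y\mid x\sim N(x^\top\beta,\sigma^2)$.

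**Theorem 3.** *Fix $\sigma^2,\rho^2\in(0,\infty)$, a continuous function $R^{\rm det}:(0,\infty]\to[\sigma^2,\infty]$, and a sequence $n=n_p$ with $p/n\to\gamma\in(0,\infty)$. There are finite sets $\mathcal B_p\subset\mathbb R^p$ and a randomized base procedure $\tilde b$ with the following properties.*

*(i) For every sequence $\beta_p\in\mathcal B_p$, the laws $P_{\beta_p}$ satisfy (A1)–(A3) with these $\sigma^2$ and $\rho^2$, and $\tilde b$ has profile $R^{\rm det}$.*

*(ii) For every prediction procedure $\hat f$, linear or not, and allowed to depend on $\mathcal B_p$ and $\tilde b$, there is a sequence $\beta_p\in\mathcal B_p$ under which the squared prediction risk satisfies $R(\hat f(\cdot\,;\mathcal D_n))\ge R^\star(\gamma)-o_p(1)$.*

**Remarks:** (1) If the envelope at $\gamma$ equals $\sigma^2$, then so does $R^\star(\gamma)$. Otherwise $\lambda^\star(\gamma)<\infty$, and (2) gives
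$$R^{\rm det}(\zeta)\ge\sigma^2+\varphi_{\lambda^\star(\gamma)}(1/\zeta)\ge R^\star(\gamma)\qquad(\zeta\ge\gamma).$$
The last inequality is strict for $\zeta>\gamma$. Thus $R^\star$ is strictly below the limit in [1, Theorem 2] whenever that limit exceeds $\sigma^2$ and is attained by discarding a positive fraction of the data. Since $\lambda^\star$ is non-increasing, $R^\star$ is also strictly increasing wherever it exceeds $\sigma^2$.

(2) By Theorem 3, no guarantee under (A1)–(A3) that depends only on $(R^{\rm det},\sigma^2,\rho^2)$ can improve on $R^\star$, whether it comes from bagging, repeated boosting or any other method. The profiles that admit no guaranteed improvement are exactly those for which $\lambda(\cdot)$ is non-increasing and at least $\rho^{-2}$.

(3) Part (c) extends to nonlinear base predictors $f$ when the law of $x$ is known and $\mathbb E[y\mid x]$ is linear. Replacing $f$ by the coefficient vector $\mathbb E[xf(x)]$ then cannot increase the risk, and Theorem 1 uses only upper bounds on the base risk.

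(4) The theorem in [1] allows general losses, whereas our improvement is for squared loss. Our results are asymptotic, and we prove no rate of convergence.

## S.1 The validation step

**Lemma 4.** *Under (A1), if $n\asymp p$, then $R(\hat b_n)=\min_{b\in\mathcal L_n}R(b)+o_p(1)$.*

*Proof.* This is the usual least squares calculation. Condition on the training blocks and seeds, and put $n_0=\lfloor p/q\rfloor$. Since $K_n=O(q)$,
$$d_n:=\dim\mathcal L_n\le(2^{K_n}+K_n)(K_n+1)^q=p^{o(1)}.$$
A $\Sigma$-orthonormal basis of $\mathcal L_n$ gives features $\psi(x)\in\mathbb R^{d_n}$ with $\mathbb E\psi\psi^\top=I$. Let $b_*$ minimize $R$ over $\mathcal L_n$. Let $\hat G$ and $\hat c$ be the validation averages of $\psi\psi^\top$ and of the centered vector $\psi(x)(y-x^\top b_*)$. By (A1) and Cauchy–Schwarz,
$$\mathbb E\|\hat G-I\|_F^2\le\kappa d_n^2/n_0\to0,\qquad\mathbb E\|\hat c\|^2\le\kappa d_nR(0)/n_0\to0.$$
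When $\hat G$ is invertible, $R(\hat b_n)-R(b_*)=\|\hat G^{-1}\hat c\|^2$, which proves the claim. ∎

## S.2 A deterministic inequality for block systems

Fix $\sigma^2,\rho^2,\delta_0,\delta_1,\lambda$ as in Theorem 1 and write $\varphi=\varphi_\lambda$. The defining equation gives $\delta\varphi/(\sigma^2+\varphi)<1$. Differentiating $1/\varphi-\delta/(\sigma^2+\varphi)=\lambda$ therefore yields

$$|\varphi'(\delta)|=\sum_{l\ge0}\frac{\varphi(\delta)^2}{\sigma^2+\varphi(\delta)}\left(\frac{\delta\,\varphi(\delta)^2}{(\sigma^2+\varphi(\delta))^2}\right)^l.\tag{3}$$

The next definition describes the limit of $K$ independent blocks of about $hp$ observations each. The projection $E_j$ plays the role of integrating out block $j$.

A *block system* of width $h\in(0,1]$ consists of:

- real Hilbert spaces $H,G_1,\dots,G_K$, each carrying commuting orthogonal projections $E_1,\dots,E_K$;
- bounded operators $X_j:H\to G_j$;
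- vectors $\beta\in H$, $\xi_j\in G_j$, and $v_T\in H$ for $T\subseteq[K]$.

These must satisfy three conditions.

- **(B1)** $E_iX_j=X_jE_i$ and $E_i\xi_j=\xi_j$ for $i\ne j$. Also $E_i\beta=\beta$ for all $i$, and $E_iv_T=v_T$ for $i\notin T$.
- **(B2)** $E_jX_j^*X_jE_j=hE_j$, $\ E_jX_j^*\xi_j=0$, $\ \|\xi_j\|^2=h\sigma^2$ and $\|\beta\|^2=\rho^2$.
- **(B3)** For every $T$, the operator $X_T=(X_j)_{j\in T}:H\to\bigoplus_{j\in T}G_j$ satisfies $\|X_TX_T^*-I\|\le2\sqrt{|T|h}+|T|h$.

Put $Y_j=X_j\beta+\xi_j$ and $D_j=I-E_j$. Let $L_T$ be the smallest closed subspace of $H$ that contains $v_S$ for $S\subseteq T$, contains $X_j^*Y_j$ for $j\in T$, and is invariant under $X_j^*X_j$ for $j\in T$. Put $M_T=\operatorname{dist}(\beta,L_T)^2$. The spaces $L_T$ increase with $T$, and (B1) shows that $D_j$ vanishes on $L_T$ for $j\notin T$.

**Lemma 5.** *For every $\eta>0$ there is an integer $\nu\ge1$ with the following property. In any block system of width $h\le1/\nu$, suppose that $\delta:=|T|h\in[\delta_0,\delta_1]$ and $M_T\ge\varphi(\delta)$. Then some $J\subseteq T$ with $1\le|J|\le\nu$ satisfies*
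$$M_{T\setminus J}-M_T\ge|J|\,h\,(|\varphi'(\delta)|-\eta).$$

*Proof.* Suppose not, and take a counterexample for each $\nu$. All limits below are as $\nu\to\infty$, and we suppress this index. Thus $h\to0$ and $k:=|T|\to\infty$.

Let $b$ be the projection of $\beta$ on $L_T$, let $e=\beta-b$, and let $N=\sum_{j\in T}D_j$ on $H$. By Pythagoras, $\operatorname{dist}(b,L_{T\setminus J})^2=M_{T\setminus J}-M_T$. Since $\|D_je\|=\|D_jb\|\le\operatorname{dist}(b,L_{T\setminus\{j\}})$, the failure of the conclusion for singletons gives

$$\langle e,Ne\rangle\le\delta\,(|\varphi'(\delta)|-\eta).\tag{4}$$

We will contradict (4) by recovering the series (3) term by term.

*Step 1: splitting the design.* Let $G=\bigoplus_{j\in T}G_j$ and $X=X_T$. Define
$$Uf=\delta^{-1/2}(X_jE_jf)_{j\in T},\qquad Af=(X_jD_jf)_{j\in T},\qquad\text{so that}\quad X=\sqrt\delta\,U+A.$$
This splitting imitates the creation and annihilation operators of free probability [18], with the Hoeffding–Efron–Stein decomposition [17] as the grading. By (B2), $U^*U=I-N/k$, so $\|U\|\le1$. By (B3), $\|X\|\le1+\sqrt\delta$, so $\|A\|^2\le C:=(1+2\sqrt{\delta_1})^2$.

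Define $N'$ on $G$ by $(N'g)_j=\sum_{i\in T\setminus\{j\}}D_ig_j$. Both $N$ and $N'$ have spectrum in $\{0,\dots,k\}$. Call their eigenspaces $H^{(d)}$ and $G^{(d)}$. By (B1), $UN=N'U$ and $AN=(N'+I)A$. Hence $U$ maps $H^{(d)}$ into $G^{(d)}$, while $A$ maps $H^{(d)}$ into $G^{(d-1)}$ and vanishes on $H^{(0)}$. In particular, $AA^*$ preserves each $G^{(d)}$. We claim that

$$\|(AA^*-I)|_{G^{(d)}}\|\le10\sqrt h\,(d+1).\tag{5}$$

To see this, expand $\|A^*g\|^2=\|\sum_jD_jX_j^*g_j\|^2$. The $j$th diagonal term is $\|X_j^*g_j\|^2-\|E_jX_j^*g_j\|^2$. By (B3) and $\|X_jE_j\|\le\sqrt h$, it is within $4\sqrt h\|g_j\|^2$ of $\|g_j\|^2$. For $i\ne j$, (B1) gives
$$\langle D_iX_i^*g_i,\,D_jX_j^*g_j\rangle=\langle D_jg_i,\ X_iD_iD_jX_j^*\,D_ig_j\rangle.$$
The middle operator equals $X_iX_j^*-X_iE_iX_j^*-X_iD_iE_jX_j^*$. By (B3) for $\{i,j\}$, its norm is at most $(2\sqrt{2h}+2h)+2\sqrt h+2\sqrt h\le10\sqrt h$. Finally, $\sum_{i\ne j}\|D_jg_i\|\|D_ig_j\|\le\langle g,N'g\rangle$. Thus
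$$|\langle g,(AA^*-I)g\rangle|\le10\sqrt h\,\langle g,(N'+I)g\rangle,$$
which proves (5). Combining (5) with $\|AA^*-I\|\le C$ gives

$$\|(AA^*-I)g\|^2\le10C\sqrt h\,\langle g,(N'+I)g\rangle.\tag{6}$$

*Step 2: a lower bound for $\langle e,Ne\rangle$.* Define
$$f_0=e,\qquad t_l=-Af_l,\qquad f_{l+1}=U^*t_l\qquad(l\ge0).$$
Write $e=\sum_de_d$ with $e_d\in H^{(d)}$. The contribution of $e_d$ to $t_l$ vanishes if $d\le l$. Otherwise it lies in $G^{(d-l-1)}$, and by (5) its squared norm is at most
$$\min\{C,\,1+10\sqrt h\,d\}^{l+1}\|e_d\|^2.$$
For fixed $l$, it follows that $\langle t_l,(N'+I)t_l\rangle\le C^{l+1}\langle e,Ne\rangle$, which is bounded by (4). So (6) gives

$$\|AA^*t_l-t_l\|\to0.\tag{7}$$

Next fix $\ell\ge1$. There is a constant $C_\ell$ such that $\min\{C,1+10\sqrt h\,d\}^{\ell}\le1+C_\ell\sqrt h\,d$ for all $d$ and $h$. Therefore

$$\sum_{l<\ell}\|t_l\|^2\le\sum_d\min(d,\ell)\,(1+C_\ell\sqrt h\,d)\,\|e_d\|^2\le(1+\ell C_\ell\sqrt h)\,\langle e,Ne\rangle.\tag{8}$$

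*Step 3: stable vectors.* For $S\subseteq T$, let $F_S$ consist of those $g\in G$ such that $g_j=0$ for $j\notin S$, and $g_j$ lies in the closed span of $Y_j$ and $X_jL_S$ for $j\in S$. Then $X^*F_S\subseteq L_S$.

Call a bounded sequence $f\in H$, indexed by $\nu$, *stable* if for every fixed $r\ge0$,
$$\max_{J\subseteq T,\ |J|\le r}\operatorname{dist}(f,L_{T\setminus J})\to0.$$
Define stable sequences in $G$ in the same way, with $F_{T\setminus J}$ in place of $L_{T\setminus J}$. Stable sequences form vector spaces that contain the null sequences. The sequence $b$ is stable by our choice of counterexamples.

Each of $X^*$, $X$, $U$ and $A$ preserves stability:

- For $X^*$, use $X^*F_S\subseteq L_S$ and the bound on $\|X\|$.
- For $X$, let $f'$ be the projection of $f$ on $L_{T\setminus J}$. The components of $Xf'$ outside $J$ form an element of $F_{T\setminus J}$. Each component in $J$ has norm $\sqrt h\|f'\|$ by (B2). Hence $\operatorname{dist}(Xf,F_{T\setminus J})\le\|X\|\|f-f'\|+\sqrt{rh}\,\|f\|$.
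- For $U$, let $f^j$ be the projection of $f$ on $L_{T\setminus(J\cup\{j\})}$. Put $g_j=\delta^{-1/2}X_jf^j$ for $j\notin J$ and $g_j=0$ for $j\in J$. Then $g\in F_{T\setminus J}$. Since $E_jf^j=f^j$, (B2) gives $\|Uf-g\|^2\le\max_j\|f-f^j\|^2+r\|f\|^2/k$.
- For $A$, use $A=X-\sqrt\delta\,U$.

Since $A\beta=0$, the sequence $t_0=Ab$ is stable. From $\sqrt\delta\,U^*=X^*-A^*$ we obtain
$$\sqrt\delta\,t_{l+1}=AA^*t_l-AX^*t_l.$$
By (7) and induction, every $t_l$ is stable.

We also claim that

$$\langle f_l,v\rangle\to0\quad\text{for every }l\text{ and every stable }v\in H.\tag{9}$$

For $l=0$ this holds because $e\perp L_T$. If $v$ is stable, then $\max_{j\in T}\|D_jv\|\to0$, so $\|U^*Uv-v\|\to0$. Hence $A^*Uv=X^*Uv-\sqrt\delta\,U^*Uv$ is stable. The identity $\langle f_{l+1},v\rangle=-\langle f_l,A^*Uv\rangle$ now proves (9) by induction.

*Step 4: a log-convex sequence.* Pass to a subsequence on which $\delta\to\bar\delta$, $M_T\to M\ge\varphi(\bar\delta)>0$, and all the inner products $\langle f_l,f_{l'}\rangle$ converge. We have $t_l=\sqrt\delta\,Uf_l-Xf_l$, and $X^*t_{l'}$ is stable. So (9) gives

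$$\langle t_l,t_{l'}\rangle=\sqrt\delta\,\langle f_l,f_{l'+1}\rangle+o(1).$$

The left side is symmetric in $l$ and $l'$. Therefore $\lim\langle f_l,f_{l'}\rangle$ depends only on $l+l'$. Call it $c_{l+l'}$. Then $c_0=M$ and
$$\langle t_l,t_{l'}\rangle\to\sqrt{\bar\delta}\;c_{l+l'+1}.$$
Taking $l=l'$ shows that every $c_i$ is nonnegative. Cauchy–Schwarz for the pairs $(f_l,f_{l+1})$ and $(t_l,t_{l+1})$ gives $c_i^2\le c_{i-1}c_{i+1}$ for all $i\ge1$.

It remains to bound $c_1$ from below. Let $Y=(Y_j)_{j\in T}$ and $\xi=(\xi_j)_{j\in T}$. Since $X\beta=\sqrt\delta\,U\beta$,
$$w:=Y-\sqrt\delta\,Ub=\xi+\sqrt\delta\,Ue.$$
By (B2), $U^*\xi=0$ and $\|\xi\|^2=\delta\sigma^2$. By (4), $\|Ue\|^2\to M$. Hence $\|w\|^2\to\bar\delta(\sigma^2+M)$. Moreover $\langle Xe,w\rangle\to0$, because $X^*Y\in L_T$ and $X^*Ub$ is stable. Consequently
$$\langle t_0,w\rangle=\langle\sqrt\delta\,Ue-Xe,\,w\rangle\to\bar\delta M.$$
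Cauchy–Schwarz gives $\lim\|t_0\|^2\ge\bar\delta M^2/(\sigma^2+M)$. Equivalently, $c_1\ge\theta c_0$ with $\theta:=\sqrt{\bar\delta}\,M/(\sigma^2+M)$.

Log-convexity now yields $c_i\ge\theta^iM$ for every $i$. Thus
$$\lim\|t_l\|^2=\sqrt{\bar\delta}\,c_{2l+1}\ge\bar\delta\,\frac{M^2}{\sigma^2+M}\left(\frac{\bar\delta M^2}{(\sigma^2+M)^2}\right)^l.$$
The right side increases with $M$, and $M\ge\varphi(\bar\delta)$. Substituting in (8), letting $\ell\to\infty$ and using (3), we get $\liminf\langle e,Ne\rangle\ge\bar\delta\,|\varphi'(\bar\delta)|$. This contradicts (4). ∎

**Lemma 6.** *For every $\tau>0$, the following holds for all sufficiently large integers $k_0$. Consider a block system with $h=\delta_0/k_0$ and $\delta_0\le Kh\le\delta_1$. If $\|v_T-\beta\|^2\le\varphi(\delta_0)$ whenever $|T|=k_0$, then $M_{[K]}<\varphi(Kh)+\tau$.*

*Proof.* Take $\nu$ from Lemma 5 with $\eta=\tau/(4\delta_1)$. Let $h\le1/\nu$ be so small that $\varphi(\delta_0)-\varphi(\delta_0+\nu h)<\tau/2$, and that $\varphi'$ varies by at most $\eta$ on subintervals of $[0,\delta_1]$ of length $\nu h$.

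Put $\Delta(T)=M_T-\varphi(|T|h)$ and suppose that $\Delta([K])\ge\tau$. Whenever $|T|\ge k_0+\nu$ and $\Delta(T)\ge0$, Lemma 5 provides $J$ with $1\le|J|\le\nu$ and
$$\Delta(T\setminus J)\ge\Delta(T)-2\eta|J|h.$$
Starting from $[K]$, remove such sets repeatedly. The total decrease of $\Delta$ is at most $2\eta\delta_1=\tau/2$, so we reach a set $T$ with $k_0\le|T|<k_0+\nu$ and $\Delta(T)\ge\tau/2$. This set contains one of size $k_0$, so $M_T\le\varphi(\delta_0)$. Hence $\Delta(T)<\tau/2$, a contradiction. ∎

## S.3 Proof of Theorem 1

Fix $\tau>0$ and a large $k_0$ as in Lemma 6. Put $h=\delta_0/k_0\le1$, and let $K$ be the largest integer with $Kh<\delta_1$.

Merge the training blocks into $K$ disjoint *coarse blocks*, each made of $\lfloor hq\rfloor$ consecutive blocks. This is possible for large $p$, and their common size $n_h$ satisfies $n_h/p\to h$. In this section, $X_j$, $Y_j$ and $\xi_j=Y_j-X_j\beta$ refer to coarse blocks. Let $v_T$ be the base fit on the coarse blocks in $T$ if $|T|=k_0$, and let $v_T=0$ otherwise.

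Let $\mathcal L'$ be the span of all products of at most $q$ coarse Gram matrices applied to some $v_T$ or $X_j^\top Y_j$. Coarse Gram matrices and coarse vectors $X_j^\top Y_j$ are sums of the original ones, so $\mathcal L'\subseteq\mathcal L_n$. We will show that the event
$$\mathcal E_p=\{\operatorname{dist}(\beta,\mathcal L')^2>\varphi(Kh)+2\tau\}$$
has probability tending to zero. Since $Kh\ge\delta_1-h$, and $h$ and $\tau$ can be taken arbitrarily small, the theorem then follows from Lemma 4.

Suppose instead that $\mathbb P(\mathcal E_p)\ge c>0$ along a subsequence.

*Step 1: a product set on which the procedure always fails.* Let $W_j$ consist of coarse block $j$ and the seeds of the fits $v_T$ with $\min T=j$. Then $\mathcal E_p$ is determined by the independent variables $W_1,\dots,W_K$.

Fix an integer $s>1/h$ and draw independent copies $W_{j,1},\dots,W_{j,s}$ of each $W_j$. Each $\omega\in[s]^K$ selects a dataset $(W_{j,\omega_j})_{j\le K}$ with the original law. Applying Jensen's inequality once in each coordinate, as in the box argument of Erdős [19], gives

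$$\mathbb P\big(\mathcal E_p\text{ occurs for every }\omega\in[s]^K\big)\ge c^{\,s^K}.\tag{10}$$

For fixed $s$, the following bounds hold for all indices simultaneously, with probability tending to one as $p\to\infty$:

$$\begin{aligned}
&\|X_T(\omega)X_T(\omega)^\top-I\|\le2\sqrt{|T|h}+|T|h+1/s,\qquad\big|\|\xi_{j,i}\|^2-h\sigma^2\big|\le1/s,\\
&\|v_T(\omega)-\beta\|^2\le\varphi(\delta_0)+1/s\quad\text{for }|T|=k_0,\\
&\Big\|\frac1s\sum_{i\le s}X_{j,i}^\top X_{j,i}-hI\Big\|\le2\sqrt{h/s}+2/s,\qquad\Big\|\frac1s\sum_{i\le s}X_{j,i}^\top\xi_{j,i}\Big\|^2\le5h\sigma^2/s.
\end{aligned}\tag{11}$$

The first and fourth bounds follow from (A2), with $t=|T|h$ and $t=sh$. The second follows from (A1) and Chebyshev's inequality. The third is the hypothesis of the theorem.

For the fifth, expand $\|p^{-1}\sum_{u\le m}x_u\varepsilon_u\|^2$ with $m=sn_h$. By (A2) for single coarse blocks, $\max_u\|x_u\|^2/p\le4+o_p(1)$. So the diagonal terms sum to at most $4sh\sigma^2+o_p(1)$. Since $\mathbb E[x\varepsilon]=0$, the off-diagonal sum is centered and has variance at most $2m^2p^{-4}\|\mathbb E[\varepsilon^2xx^\top]\|_F^2$. This is $O(1/p)$, because (A1) gives $\|\mathbb E[\varepsilon^2xx^\top]\|\le\kappa\,\mathbb E\varepsilon^2$.

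The lower bound in (10) does not depend on $p$. For each $s$, we can therefore fix a dimension $p_s\ge s$ and a realization for which (11) holds and $\mathcal E_{p_s}$ occurs at every $\omega$.

*Step 2: passing to a block system.* Give $[s]^K$ the uniform measure, and let
$$H^s=L^2([s]^K;\mathbb R^{p_s}),\qquad G_j^s=L^2([s]^K;\mathbb R^{n_h}).$$
Let $E_j$ average over $\omega_j$, and let $X_j$ multiply by $X_{j,\omega_j}$. Regard $\beta$, $\xi_j$ and $v_T$ as functions of $\omega$. Then (B1) holds exactly. By (11) and (A1), conditions (B2), (B3) and the hypothesis of Lemma 6 hold up to errors that tend to zero in norm as $s\to\infty$.

Take Hilbert space ultraproducts along a free ultrafilter $\mathcal U$ on the indices $s$ [20]. Their elements are bounded sequences modulo those with $\mathcal U$-limiting norm zero, and the inner product is $\lim_{\mathcal U}\langle f_s,g_s\rangle$. Uniformly bounded sequences of operators act coordinatewise, and this action preserves sums, products, adjoints and limiting norm bounds. We thus obtain an exact block system to which Lemma 6 applies.

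Hence some finite linear combination $u$ of products of the $X_j^*X_j$, applied to the $v_T$ and $X_j^*Y_j$, satisfies $\|\beta-u\|^2<\varphi(Kh)+\tau$. Let $u_s\in H^s$ be given by the same expression. For infinitely many $s$, the average of $\|\beta-u_s(\omega)\|^2$ over $\omega$ is below $\varphi(Kh)+2\tau$. For large $s$, the products involved have length at most $q$, so $u_s(\omega)\in\mathcal L'(\omega)$. Thus $\mathcal E_{p_s}$ fails at some $\omega$, a contradiction. ∎

## S.4 Proof of Theorem 2

We first check that profiles are continuous, as also observed in [2]. Let $\zeta_l\to\zeta$, and choose sample sizes $m_l(p)\to\infty$ with $p/m_l(p)\to\zeta_l$. Fix a metric on $[0,\infty]$. Choose $p_1<p_2<\cdots$ such that, for $p\ge p_l$, we have $m_l(p)\ge l$, the ratio $p/m_l(p)$ is within $1/l$ of $\zeta_l$, and the risk is within $1/l$ of $R^{\rm det}(\zeta_l)$ with probability at least $2/3$. The sequence equal to $m_l(p)$ on $[p_l,p_{l+1})$ has limiting aspect ratio $\zeta$. This forces $R^{\rm det}(\zeta_l)\to R^{\rm det}(\zeta)$. In particular, $\lambda(\cdot)$ is continuous with values in $(-\infty,\infty]$.

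*Part (a).* For each $\zeta\in[\gamma,\infty]$, some initial segment of the training blocks has aspect ratio tending to $\zeta$, and its base fit belongs to $\mathcal L_n$. Also $\mathcal L_n\subseteq\mathcal L_{n'}$, since the block size and $q$ depend only on $p$. Both claims follow from Lemma 4.

*Part (b).* Rescaling the features by a scalar does not change the predictors in $\mathcal L_n$, so assume $\chi^{-1}I\preceq\Sigma\preceq I$. Let $v$ be the base fit on an initial segment with aspect ratio tending to $\zeta$, and put $e=\beta-v$. Then $e^\top\Sigma e\xrightarrow{p}r-\sigma^2$.

Stack the remaining training blocks into $(X,Y)$. They contain $m$ observations with $m/p\to t$, and $g:=X^\top(Y-Xv)$ belongs to $\mathcal L_n$. Given $v$, the variable $e^\top\Sigma g$ has mean $(m/p)\,e^\top\Sigma^2e$, and $\|Y-Xv\|^2$ has mean $(m/p)R(v)$. Both conditional variances are $O_p(1/p)$ by (A1). Together with (A2), this gives
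$$e^\top\Sigma g\ge t(r-\sigma^2)/\chi-o_p(1),\qquad g^\top\Sigma g\le(1+\sqrt t)^2\,t\,r+o_p(1).$$
Now $R(v+cg)=R(v)-2c\,e^\top\Sigma g+c^2g^\top\Sigma g$. Take $c=(r-\sigma^2)/\{\chi(1+\sqrt t)^2r\}$ and apply Lemma 4.

*Part (c).* Fix $0<\lambda<\lambda^\star(\gamma)$. There are two cases.

If $\lambda<\rho^{-2}$, then $\rho^2<\varphi_\lambda(\delta_0)$ for small $\delta_0>0$. Theorem 1 applies to the base procedure that always returns zero, and the span built from that procedure is contained in $\mathcal L_n$.

Otherwise, continuity gives $\zeta\in(\gamma,\infty)$ with $\lambda(\zeta)>\lambda$. By (2), $R^{\rm det}(\zeta)<\sigma^2+\varphi_\lambda(1/\zeta)$, so Theorem 1 applies to $\tilde b$ with $\delta_0=1/\zeta$.

In both cases, using Lemma 4, $R(\hat b_n)\le\sigma^2+\varphi_\lambda(1/\gamma)+o_p(1)$. Let $\lambda\uparrow\lambda^\star(\gamma)$. ∎

## S.5 Proof of Theorem 3

We use a random code that is as hard to estimate as a Gaussian signal from $n$ observations, but can be decoded from slightly more. This behavior of random codes is known for the additive Gaussian channel [21]. Write $\lambda=\lambda^\star(\gamma)$, $\varphi=\varphi_\lambda$ and $\delta_1=1/\gamma$.

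*Step 1: matching the profile.* It suffices to construct sets $\mathcal B_p$ that satisfy (ii) and on which $\|\beta\|^2\to\rho^2$ uniformly, together with an estimator $b^0$ and bounded deterministic numbers $\mu_{m,p}$ such that

$$\|b^0(\mathcal D_m)-\beta_p\|^2-\mu_{m,p}\xrightarrow{p}0,\qquad\limsup\mu_{m,p}\le R^{\rm det}(\zeta)-\sigma^2\tag{12}$$

whenever $\beta_p\in\mathcal B_p$ and $p/m\to\zeta\in(0,\infty]$. Indeed, let $u$ be an independent uniform unit vector, and put
$$\tilde b=b^0+\big(\min\{R^{\rm det}(p/m),p\}-\sigma^2-\mu_{m,p}\big)_+^{1/2}\,u.$$
Since $u^\top(b^0-\beta_p)=o_p(1)$ and $R^{\rm det}$ is continuous, $\tilde b$ has profile $R^{\rm det}$. The Gaussian laws satisfy (A1)–(A3) with $\kappa=3$.

If $\lambda=\infty$, then $R^\star(\gamma)=\sigma^2$. Take $\mathcal B_p$ to be one point of norm $\rho$, let $b^0$ be that point, and let $\mu_{m,p}=0$. From now on, assume $\lambda<\infty$.

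*Step 2: a Gaussian prior.* Choose $\beta^0$ with $\|\beta^0\|^2=\rho^2-1/\lambda$, which is nonnegative. Let $\pi=N(\beta^0,I/(\lambda p))$. Given $m$ observations with unscaled feature matrix $Z$, the posterior is $N(\bar b,V)$, where
$$V=(\lambda pI+Z^\top Z/\sigma^2)^{-1}\preceq I/(\lambda p).$$
If $m/p\to\delta\in[0,\infty)$, the Marchenko–Pastur law [22] gives $\operatorname{tr}V\xrightarrow{p}\varphi(\delta)$. Since $\operatorname{tr}V^2=O(1/p)$,

$$\|\bar b-\beta\|^2\xrightarrow{p}\varphi(\delta).\tag{13}$$

For fixed design and noise, $\beta-\bar b$ is a 1-Lipschitz function of $\beta$. By rotation invariance, the law of its norm depends on $\beta$ only through $\|\beta-\beta^0\|$. So (13) also holds for every deterministic sequence with $\|\beta-\beta^0\|^2\to1/\lambda$.

Let $\iota_m(\beta)$ be the logarithm of the posterior density with respect to $\pi$. Under the joint law of $\beta\sim\pi$ and the data, it equals
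$$\tfrac12\log\det\big(I+Z^\top Z/(\lambda p\sigma^2)\big)$$
plus half the difference of two $\chi^2_m$ variables. By the Marchenko–Pastur law and (A2), $\iota_m(\beta)/p$ converges in probability to a constant $\mathcal I(\delta)$.

The function $\mathcal I$ is strictly increasing. Indeed, adding rows $Z'$ increases the log-determinant by $\log\det(I+Z'VZ'^\top/\sigma^2)$. This is of order $p$ when $Z'$ has order $p$ rows, because $V\succeq cI/p$ with probability tending to one, for some $c>0$.

*Step 3: a decodable code.* Fix $\delta_2>\delta_1$ and $\tau>0$. Put
$$\alpha=\tfrac13\{\mathcal I(\delta_2)-\mathcal I(\delta_1)\},\qquad m_2=\lceil\delta_2p\rceil,\qquad N=\lceil e^{p(\mathcal I(\delta_1)+2\alpha)}\rceil.$$
Draw a code $\mathcal C=(\beta^1,\dots,\beta^N)$ i.i.d. from $\pi$, a uniform index $w\in[N]$, and data from $P_{\beta^w}$.

From $m_2$ observations, use Shannon's threshold decoder: return the first codeword with $\iota_{m_2}(\beta^i)>\log N+p\alpha/2$, or $\beta^1$ if there is none. The true codeword passes this test with probability tending to one. Every other codeword is independent of the data and satisfies $\mathbb Ee^{\iota_{m_2}(\beta^i)}=1$, so it passes with probability at most $e^{-p\alpha/2}/N$. The average decoding error therefore tends to zero.

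*Step 4: the code is hard to estimate from $n$ observations.* Let $\mathbb Q$ be the law under which $\mathcal C$ and $\mathcal D_n$ are independent, with their original marginals. For every $F\ge0$,
$$\mathbb E\,F(w,\mathcal C,\mathcal D_n)=\mathbb E_{\mathbb Q}\,\frac1N\sum_{i\le N}e^{\iota_n(\beta^i)}F(i,\mathcal C,\mathcal D_n).$$
Put $z_i=\beta^i-\bar b$. Call $i$ *typical* if $\iota_n(\beta^i)\le p(\mathcal I(\delta_1)+\alpha)$ and $\big|\|z_i\|^2-\varphi(\delta_1)\big|\le\tau/2$. By Step 2, $w$ is typical with probability tending to one. Define
$$\Gamma=\frac1N\sum_{i\le N}e^{\iota_n(\beta^i)}\,\mathbf 1\{i\text{ typical}\}\,z_iz_i^\top.$$
Under $\mathbb Q$, given the data, the summands are i.i.d. and positive semidefinite. Their mean is at most $V$, and their mean squared Frobenius norm is at most $e^{p(\mathcal I(\delta_1)+\alpha)}(\varphi(\delta_1)+\tau)^2$. Hence
$$\mathbb E_{\mathbb Q}\|\Gamma\|\le\frac1{\lambda p}+(\varphi(\delta_1)+\tau)\,e^{-p\alpha/2}\to0.$$

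Suppose that $i$ is typical and that a point $\bar b+a$ satisfies $\|\beta^i-\bar b-a\|^2\le\varphi(\delta_1)-\tau$. Then $2z_i^\top a\ge\tau/2+\|a\|^2$, so $a\ne0$ and $(z_i^\top a)^2/\|a\|^2\ge\tau/2$. Consequently, every estimator $\hat b$, even a randomized one that knows $\mathcal C$, satisfies

$$\mathbb P\big(\|\hat b-\beta^w\|^2\le\varphi(\delta_1)-\tau\mid\mathcal C\big)\le\mathbb P(w\text{ not typical}\mid\mathcal C)+\frac2\tau\,\mathbb E_{\mathbb Q}\big[\|\Gamma\|\mid\mathcal C\big].\tag{14}$$

The right side does not depend on $\hat b$, and its expectation tends to zero.

*Step 5: fixing the code.* Consider three functions of $\mathcal C$:

- the average decoding error;
- the right side of (14);
- the fraction of codewords with $\big|\|\beta^i\|^2-\rho^2\big|>\tau$ or $\big|\|\beta^i-\beta^0\|^2-1/\lambda\big|>\tau$.

Their expectations tend to zero for each fixed $(\delta_2,\tau)$. They still do so if $\delta_2\downarrow\delta_1$ and $\tau\downarrow0$ sufficiently slowly with $p$. Fix codes for which the sum of the three is at most some $\epsilon_p\to0$.

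Obtain $\mathcal B_p$ by deleting the codewords in the third item and those whose decoding error exceeds $\sqrt{\epsilon_p}$. Only a vanishing fraction is deleted. So (14) shows that, for each estimator, some sequence $\beta_p\in\mathcal B_p$ satisfies $\|\hat b-\beta_p\|^2\ge\varphi(\delta_1)-o_p(1)$.

A general predictor $\hat f$ either has infinite risk or is square integrable. In the latter case, Bessel's inequality gives $R(\hat f)\ge\sigma^2+\|\mathbb E_x[x\hat f(x)]-\beta\|^2$, and $\mathbb E_x[x\hat f(x)]$ is an estimator. This proves (ii).

Finally, for $m\ge m_2$, let $b^0$ be the codeword decoded from the first $m_2$ observations, and put $\mu_{m,p}=0$. For $m<m_2$, put $b^0=\bar b$ and $\mu_{m,p}=\varphi(m/p)$. The first part of (12) follows from the decoding guarantee and (13). If $p/m\to\zeta$ and $m<m_2$ infinitely often, then $\zeta\ge\gamma$, so $\lambda(\zeta)\le\lambda$. By (2), $\varphi(1/\zeta)\le R^{\rm det}(\zeta)-\sigma^2$, which gives the second part of (12). ∎
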